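# The Limits of Pure Exploration in Noisy Gridworlds: Two Thirds of the Observation-Entropy Loss Are Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that reads its position through noise cannot directly measure the entropy of the states it visits. Zamboni et al. (2024a) propose maximizing the entropy of its observations instead. In a planar gridworld with Gaussian noise of width $\sigma$, their analysis allows a loss of about $2\log\sigma$ nats. How much of this loss can any method avoid? We show that the minimax loss with $N\ge\mathrm{poly}(\sigma)$ episodes, against a given list of policies and at the worst horizon, is
$$\tfrac43\log_+(\sigma/\log N)\pm O(\log\log\sigma).$$
Observation entropy can lose the full $2\log\sigma$, up to lower-order terms. The entropy of a quantized moving average saves one third of this with polynomially many episodes. Saving any further constant fraction takes $\exp(\sigma^{\Omega(1)})$ episodes, and constant loss takes $\exp(\tilde\Theta(\sigma))$. The lower bound comes from two planar mazes whose state entropies are far apart but whose entire observation sequences are exponentially hard to distinguish.

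## 1 Introduction

Maximum State Entropy (MSE) exploration asks for a policy whose visits are spread as evenly as possible over the states (Hazan et al., 2019). Zamboni et al. (2024a) study it in Partially Observable Markov Decision Processes (POMDPs) through the Maximum Observation Entropy (MOE) objective. They bound the gap between the two objectives in terms of the observation matrix, and they introduce a regularized objective, Reg-MOE, for use when that matrix is known. In their gridworld experiments, both objectives fall behind MSE when the position is heavily blurred.

This leaves open whether the shortfall is due to the objectives or to the problem. Their bounds ignore the dynamics, whereas an agent in a gridworld moves at most one cell per step, so each observation is also informative about neighboring times. Moreover, a known blur can be undone with unlimited data. We therefore ask:

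> *How much state entropy must be lost in a noisy gridworld, whatever objective and algorithm are used?*

The answer is that $N$ episodes resolve the state distribution down to squares of side about $(\sigma/\log N)^{2/3}$, and in the worst case no further. MOE works at resolution $\sigma$, and classical deconvolution of single observations at resolution $\sigma/\sqrt{\log N}$.

The main difficulty is the lower bound. It is easy to find two state distributions that look alike after blurring. However, the agent has to walk to those states under time-homogeneous Markov dynamics, and the learner watches the whole walk. The time between two turns, for example, can reveal the exact length of a corridor. Our construction uses random pauses to hide all information of this kind.

**Contributions.**

- In Section 3, we define the minimax loss and show that MOE and Reg-MOE lose $(2-o(1))\log\sigma$, even with unlimited data.
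- In Section 4, we prove a lower bound for every learner, including adaptive learners that know the sensor and return history-dependent policies.
- In Section 5, we match it. With a polynomial budget, it suffices to apply MOE to a quantized moving average.

## 2 Preliminaries

**Notation.** Logarithms are natural, $\log_+=\max\{\log,0\}$, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm and $C$ for universal constants that may change between occurrences. Throughout, $\sigma$ exceeds a universal constant, $K=\lceil\log\sigma\rceil$, and $\mathcal B=\mathbb Z^2\cap[-\sigma^2,\sigma^2]^2$. Thus $\log|\mathcal B|\le5K$.

We use three standard facts about entropy (Cover & Thomas, 2006). For mixture weights $\lambda$, a $\mathbb Z^2$-valued variable $W$, and distributions $p,q$ on $n$ points,
$$H\Big(\sum_j\lambda_jp_j\Big)\le H(\lambda)+\sum_j\lambda_jH(p_j),\tag{1}$$
$$H(W)\le\log(1+\mathbb E\|W\|^2)+C,\tag{2}$$
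$$\|p-q\|_1\le\delta\le\tfrac12\quad\Longrightarrow\quad|H(p)-H(q)|\le\delta\log(n/\delta).\tag{3}$$

**Gridworlds.** A *gridworld* is a POMDP with state space $\mathbb Z^2$, finitely many actions, horizon $T$, and initial state $s_1=0$. Its transition model $\mathbb P(s'|s,a)$ does not depend on time and vanishes unless $\|s'-s\|\le1$. All reachable states lie in $\mathcal B$.

The agent observes $x_t=s_t+\xi_t$. The noises $\xi_t\in\mathbb Z^2$ are identically distributed, and each is independent of $s_t$ and of the past. Their law is the *sensor*, and we assume
$$\mathbb E\,e^{\langle\theta,\xi_t\rangle}\le e^{2\sigma^2\|\theta\|^2}\qquad\text{for all }\theta\in\mathbb R^2.$$
The *Gaussian sensor* rounds $\mathcal N(0,\sigma^2I)$ to the nearest lattice point. It satisfies the assumption because its coordinates are independent and symmetric, and $|\mathrm{round}(y)|\le2|y|$.

Policies may be randomized and may depend on all past observations and actions. We write $H(S|\pi)$ and $H(X|\pi)$ for the entropies of $s_t$ and $x_t$ under $\pi$, where $t$ is uniform on $[T]$. These are the MSE and MOE objectives.

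## 3 Problem Formulation

Searching for a good policy in a POMDP can be hard even when the objective is observed (Krishnamurthy et al., 2016). To isolate the cost of a hidden objective, we give the learner the policies it must compete with.

A learner knows $\sigma$, $T$, the sensor, and a list of at most $\sigma$ candidate policies $\pi_k$. It does not know the transition model. It plays $N$ episodes with any adaptively chosen policies and returns any policy $\hat\pi$. Its loss is
$$\max_kH(S|\pi_k)-\mathbb E\,H(S|\hat\pi).$$
Let $\mathcal L(\sigma,N,T)\ge0$ be the smallest loss that a learner can guarantee over all sensors, gridworlds and lists. A lower bound on $\mathcal L$ also applies to learners that compete with the optimal policy.

Our baseline is MOE. Reg-MOE subtracts the entropy of a column of the observation matrix. On $\mathbb Z^2$ these columns are translates of one another, so the two objectives have the same maximizers.

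**Proposition 3.1 (Loss of Observation Entropy).** *A maximizer of $H(X|\pi)$ over any policy class loses at most $2\log\sigma+C$ against that class. Conversely, for the Gaussian sensor and every $T\ge\sigma^2$, there is a two-action gridworld in which every maximizer, over any class containing both constant policies, loses at least $2\log\sigma-\log\log\sigma-C$.*

The proof is in Appendix A. The upper bound is essentially Theorem 4.2 of Zamboni et al. (2024a). The converse shows that any improvement in the leading term requires a different method.

## 4 A Lower Bound for Every Learner

**Theorem 4.1 (Unavoidable Loss).** *Let $N\ge\sigma$.*

*(a) For some horizon $T\le\sigma^2$,*
$$\mathcal L(\sigma,N,T)\ge\tfrac43\log\frac{\sigma}{\log N}-3\log\log\sigma-C.$$

*(b) For every horizon $T\ge\sigma^2$,*
$$\mathcal L(\sigma,N,T)\ge\tfrac43\log\sigma-2\log\log(NT)-3\log\log\sigma-C.$$

*Both bounds hold with the Gaussian sensor, $K$ actions, and the $K$ constant policies as candidates.*

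We describe the construction, prove three lemmas about it, and then prove the theorem.

**The maze.** Fix integers $m\ge1$ and $\ell\ge4$ with $L:=4m\ell\le\sigma$. Let $\mathcal Z$ be the set of multiples of $5$ in $[L/4,3L/4]$, so that $|\mathcal Z|\ge m\ell/5$.

For each $(z_1,z_2)\in\mathcal Z^2$, the maze has a *room* at $(z_1+1,z_2+1)$ and a closed route through it. The route starts at the *entrance* $(0,0)$ and contains four straight *legs*:

| Leg | From | To | Length | Side of bays |
|---|---|---|---|---|
| 1 | $(0,0)$ | $(0,z_2)$ | $z_2$ | left |
| 2 | $(1,z_2)$ | $(z_1+1,z_2)$ | $z_1$ | below |
| 3 | $(z_1+1,z_2+2)$ | $(L+1,z_2+2)$ | $L-z_1$ | above |
| 4 | $(L+1,z_2+2)$ | $(L+1,L+2)$ | $L-z_2$ | right |

One move joins legs 1 and 2, and the room joins legs 2 and 3. After leg 4, a *return track* runs left to $(-2,L+2)$, down to $(-2,-1)$, right to $(0,-1)$, and up to the entrance. Its length is at most $3L$.

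Every cell on a leg, except $(L+1,L+2)$, is a *lane cell*. Each lane cell has its own adjacent *bay* on the side shown, with the bays of column $L+1$ on the right. Since the elements of $\mathcal Z$ are five apart, lane cells, bays, rooms and the return track do not overlap.

Actions have no effect inside the maze. Given a distribution $\nu$ on $\mathcal Z$, the dynamics are as follows.

- In a lane cell, the agent enters the bay with probability $1/\ell$. Otherwise it *advances* one cell along a route.
- In a bay, it returns to the lane cell with probability $1/\ell$ and otherwise stays.
- In a room, it exits upward with probability $1/(KL)$ and otherwise stays.
- On the return track, it moves forward deterministically.

Routes fork at the cells $(0,z)$ and $(z+1,z_2)$ with $z,z_2\in\mathcal Z$. An advance from such a cell takes the turn with probability $\nu(z)/\sum_{z'\ge z}\nu(z')$, where $0/0=1$.

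This defines a time-homogeneous nearest-neighbor chain. Its *excursions*, meaning complete circuits from the entrance, are i.i.d. In each one, $(z_1,z_2)\sim\nu\otimes\nu$, and the law of the pauses at a lane cell does not depend on the route.

**Noisy increments.** We will compare the sensor with a more informative one that reports noisy increments. A leg is timed from the first arrival at its initial cell to the first arrival at its final cell. Up to an isometry, a leg of length $z$ is therefore the walk on an infinite lane with bays, stopped at its $z$-th advance.

Let $\eta_1,\eta_2,\dots$ be the increments of that walk, and put $\rho=20\sqrt\ell$. Let $f_z$ be the law of
$$(\eta_1+\rho G_1,\dots,\eta_u+\rho G_u),$$
where $u$ is the duration of the leg and the $G_j$ are independent standard Gaussians in $\mathbb R^2$. We view $f_z$ as a density on the disjoint union of the spaces $(\mathbb R^2)^u$. For $v\in(\mathbb R^2)^u$, define
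$$\Phi_u(\theta,v)=\sum_{z=1}^uf_z(v)e^{i\theta z}.$$

**Lemma 4.2 (Lanes Hide Their Length).**

*(i) A leg of length $z\le L$ has mean duration at most $3z$, and it lasts more than $8L$ steps with probability at most $e^{-4m}$.*

*(ii) We always have $\|\Phi_u(\theta,\cdot)\|_1\le1$. If $u\ge m\ell$ and $2\pi/\ell\le|\theta|\le\pi$, then $\|\Phi_u(\theta,\cdot)\|_1\le e^{-(m-1)/8}$.*

*Proof.* (i) Put $p=1/\ell$, and let $W$ be the time needed for one advance. With probability $1-p$ we have $W=1$. Otherwise $W=1+\Gamma+W'$, where $\Gamma$ is geometric with mean $\ell$ and $W'$ is an independent copy of $W$. Hence $\mathbb EW=2/(1-p)\le3$.

For $\beta=(1-p/4)^{-1}\ge e^{p/4}$, we have $\mathbb E\beta^\Gamma=4/3$. Summing over the number of visits to the bay gives
$$\mathbb E\beta^W=\frac{1-p}{1-19p/12}\le1+p,$$
since $p\le1/4$. By Markov's inequality, a sum of at most $L$ independent copies of $W$ exceeds $8L$ with probability at most $e^{pL-2pL}=e^{-4m}$.

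(ii) Let $A_u$ count the advances among the first $u$ steps, and let $\gamma$ be the density of $\rho G_1$. Then
$$\Phi_u(\theta,v)=\mathbb E\Big[e^{i\theta A_u}\,\mathbf 1\{\text{step }u\text{ is an advance}\}\prod_{j\le u}\gamma(v_j-\eta_j)\Big],$$
which gives the first bound.

The *phase* of the walk is either lane or bay. It flips independently with probability $1/\ell$ at each step, and the phases determine the increments. For a block of $\ell$ steps starting in phase $a$, define
$$\Psi_{ab}(v)=\mathbb E_a\Big[e^{i\theta A_\ell}\,\mathbf 1\{\text{final phase is }b\}\prod_{j\le\ell}\gamma(v_j-\eta_j)\Big].$$
By Pinsker's inequality, the product density is within $\sqrt\ell/\rho=1/20$ of $\prod_j\gamma(v_j)$ in $L^1$. Therefore
$$\sum_b\|\Psi_{ab}\|_1\le\frac1{20}+\sum_b\Big|\mathbb E_a\big[e^{i\theta A_\ell}\,\mathbf 1\{\text{final phase is }b\}\big]\Big|.$$

The block has exactly one flip with probability $(1-1/\ell)^{\ell-1}\ge1/e$. Given this event, for either $a$, the final phase is fixed and $A_\ell$ is uniform on $\{0,\dots,\ell-1\}$. For the stated frequencies,
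$$\Big|\frac1\ell\sum_{j=0}^{\ell-1}e^{i\theta j}\Big|\le\frac1{\ell|\sin(\theta/2)|}\le\frac12.$$
Bounding the contribution of all other outcomes by their probability, we obtain
$$\sum_b\|\Psi_{ab}\|_1\le\frac1{20}+1-\frac1{2e}\le e^{-1/8}.$$

Split the $u$ steps into $m-1$ blocks and a nonempty remainder. By the Markov property, $\Phi_u$ is a sum, over the phases at the block boundaries, of products of $m-1$ block functions and one remainder function. These factors depend on disjoint sets of variables, and the remainder has $L^1$ norm at most one. Integrating and summing from the last block to the first proves the claim. ∎

The *record* of an excursion consists of the noisy increments of its four legs and the exact increments of its other parts, with the parts listed separately. The other parts are the advances following legs 1 and 2 (including their pauses), the stay in the room with its exit step, and the return track. Their increments are independent of $(z_1,z_2)$ and of the legs, and their law $R$ does not depend on $\nu$. After reordering, the record thus has law
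$$Q_\nu\otimes Q_\nu\otimes R,\qquad\text{where }Q_\nu=\sum_z\nu(z)\,f_z\otimes f_{L-z}.\tag{4}$$
Let $\nu_1$ be the uniform distribution on $\mathcal Z$.

**Lemma 4.3 (Indistinguishable Mazes).** *There is a distribution $\nu_0$ on at most $40m$ points of $\mathcal Z$ such that the records under $\nu_0$ and $\nu_1$ are within $CL^2e^{-m/8}$ in total variation.*

*Proof.* By Carathéodory's theorem in $\mathbb R^{40m-1}$, some $\nu_0$ supported on at most $40m$ points of $\mathcal Z$ has the same moments as $\nu_1$ up to order $40m-1$. Set
$$D(\theta)=\sum_z(\nu_1(z)-\nu_0(z))e^{i\theta z}.$$
Clearly $|D|\le2$. If $|\theta|\le4\pi/\ell$, then $|\theta(z-L/2)|\le4\pi m$ on $\mathcal Z$. Taylor expansion around $L/2$ then gives
$$|D(\theta)|\le\frac{2(4\pi m)^{40m}}{(40m)!}\le2\Big(\frac{e\pi}{10}\Big)^{40m}\le e^{-m}.\tag{5}$$

Fix the durations $u,u'$ of the two legs in $Q_\nu$. Both densities vanish unless $u,u'\ge m\ell$. Fourier inversion gives
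$$(Q_{\nu_1}-Q_{\nu_0})(v,v')=\iint_{[-\pi,\pi]^2}\Phi_u(\theta,v)\,\Phi_{u'}(\theta',v')\,e^{-i\theta'L}D(\theta'-\theta)\,\frac{d\theta\,d\theta'}{4\pi^2}.$$
If both $|\theta|$ and $|\theta'|$ are below $2\pi/\ell$, then (5) applies to $D(\theta'-\theta)$. Otherwise, the exponential bound of Lemma 4.2(ii) applies to one of the two factors $\Phi$. In either case, the integrand has $L^1$ norm at most $3e^{-m/8}$ in $(v,v')$.

We sum over $u,u'\le8L$ and bound the mass of longer durations by Lemma 4.2(i). This gives $\|Q_{\nu_1}-Q_{\nu_0}\|_1\le CL^2e^{-m/8}$, and (4) completes the proof. ∎

**The gridworlds.** We place $K$ translated mazes side by side above a corridor on row $0$. The cell $(0,-1)$ of maze $k$ lies directly above the corridor cell $c_k=((k-1)(L+5),0)$. The agent starts at $c_1$ and moves right deterministically, except that action $k$ at $c_k$ takes it up into maze $k$. At $c_K$, every action takes it up. It never leaves the maze it enters, and the whole construction fits in $\mathcal B$.

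In the gridworld $\mathbb M_0$, every maze uses $\nu_0$. In $\mathbb M_k$, maze $k$ uses $\nu_1$ instead. The candidate $\pi_k$ always plays action $k$.

**Lemma 4.4 (Entropy Gap).** *Let $T\ge K^2L$. If maze $k$ uses $\nu_0$, then $H(S|\pi_k)\le2\log m+C$. If it uses $\nu_1$, then $H(S|\pi_k)\ge2\log(m\ell)-C$.*

*Proof.* Let $\alpha$ be the expected fraction of time spent outside rooms. Reaching the entrance takes at most $CKL$ steps. A room exit has probability at most $1/(KL)$ at each step, so at most $1+T/(KL)$ excursions begin in expectation. By Lemma 4.2(i), each spends at most $CL$ expected steps outside its room, conditionally on having begun. Hence
$$\alpha T\le CKL+CL\Big(1+\frac T{KL}\Big),\qquad\text{so}\qquad\alpha\le C/K.$$
Under $\nu_0$, at most $(40m)^2$ rooms are visited. By (1),
$$H(S|\pi_k)\le\log2+2\log(40m)+\alpha\log|\mathcal B|\le2\log m+C.$$

Under $\nu_1$, let excursion $j$ begin at time $t_j$ and stay in its room for $d_j$ steps. Its room is uniform and independent of $(t_j,d_j)$. It contributes at most $\min\{d_j,(T-t_j)_+\}$ room visits to the episode. These quantities sum to at most $T$, because $t_{j+1}\ge t_j+d_j$. Thus each room has visitation probability at most $|\mathcal Z|^{-2}$, and
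$$H(S|\pi_k)\ge(1-\alpha)\,2\log|\mathcal Z|\ge2\log(m\ell)-C.\qquad∎$$

*Proof of Theorem 4.1.* **Parameters.** For (a), put $m=\lceil48\log(N\sigma)\rceil$ and $h=1$. For (b), put $m=\lceil48\log(NT\sigma)\rceil$ and $h=m$. In both cases, let
$$\ell=\Big\lfloor\frac1{64}\Big(\frac{\sigma^2}{hm^2K^2}\Big)^{1/3}\Big\rfloor,\qquad\tau=hK^2L.$$
If $\ell<4$, the claimed bound is negative for a suitable $C$, and there is nothing to prove. Otherwise,
$$32L\tau\rho^2=204800\,hm^2K^2\ell^3\le\sigma^2.\tag{6}$$
In particular, $L\le\sigma$ and $K^2L\le\sigma^2$. For (a), choose $T=\tau=K^2L$. Lemma 4.4 now applies in both cases.

**Simulating the sensor.** Call an excursion *short* if each leg lasts at most $8L$ steps and at most $\tau$ of the excursion's steps fall within the episode. In (a), the second condition always holds.

In (b), suppose that the four legs and the two connecting advances each take at most $8L$ steps, and that the stay in the room takes at most $mKL$. Then the excursion lasts at most $51L+mKL\le\tau$ steps. The stay exceeds $mKL$ with probability at most $e^{-m}$. By Lemma 4.2(i), in both cases an excursion is short except with probability $7e^{-m}$.

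Take the record of a short excursion, and form the partial sums of its increments up to the end of the excursion or of the episode. In each coordinate, these sums equal the true displacements from the entrance plus $\rho\Lambda G$. Here $G$ is a standard Gaussian vector independent of the path. The matrix $\Lambda$ has zero–one entries, at most $\tau$ rows and at most $32L$ columns, and it is determined by the recorded durations and the time remaining.

The squared operator norm of $\Lambda$ is at most $32L\tau$. By (6), the matrix $\sigma^2I-\rho^2\Lambda\Lambda^\top$ is therefore positive semidefinite. In each coordinate, add an independent Gaussian vector with this covariance, add the position of the entrance, and round. Conditionally on the true path, the result has exactly the law of the Gaussian sensor's observations.

Actions have no effect inside a maze. Hence one procedure simulates the learner's entire interaction with either $\mathbb M_0$ or $\mathbb M_k$ from $NT$ independent records of maze $k$. It generates the corridor and the other mazes directly, and it is exact unless it meets an excursion that is not short. By Lemma 4.3, the laws of $\hat\pi$ in these two gridworlds have total variation distance at most
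$$NT\big(CL^2e^{-m/8}+14e^{-m}\big)\le1/\sigma.\tag{7}$$

**The loss.** Let $\lambda_j(\pi)$ be the probability that $\pi$ enters maze $j$. It is the same in all our gridworlds, since they share the corridor. The state distribution of $\pi$ is the mixture of those of $\pi_1,\dots,\pi_K$ with these weights.

Choose $k$ with $\mathbb E_{\mathbb M_0}\lambda_k(\hat\pi)\le1/K$. By (7), $\mathbb E_{\mathbb M_k}\lambda_k(\hat\pi)\le2/K$. In $\mathbb M_k$, inequality (1) and Lemma 4.4 give
$$\mathbb E\,H(S|\hat\pi)\le\log K+2\log m+C+\frac2K\log|\mathcal B|,$$
whereas $H(S|\pi_k)\ge2\log(m\ell)-C$. The loss is therefore at least
$$2\log\ell-\log K-C\ \ge\ \tfrac43\log\sigma-\tfrac23\log(hm^2)-\tfrac73\log K-C.$$
Substituting the two choices of $m$ and $h$ proves (a) and (b). ∎

## 5 Matching the Lower Bound with Smoothed Observations

Both of our upper bounds start from a moving average. Set $x_t=s_t=0$ for $t\le0$, and for a window length $w$ define
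$$\bar x_t=\frac1w\sum_{j=1}^wx_{t-j}.$$
The corresponding average of the states is within distance $w$ of $s_t$. The average of the noises is sub-Gaussian with variance proxy $4\sigma^2/w$. By Minkowski's inequality, for every $\omega\in\mathbb R^2$ and $k\ge2$,
$$\big(\mathbb E|\langle\omega,s_t-\bar x_t\rangle|^k\big)^{1/k}\le\|\omega\|\big(w+C\sigma\sqrt{k/w}\big).\tag{8}$$
This holds even when the policy makes the states depend on earlier noise.

First take $w=\lceil\sigma^{2/3}\rceil$. Project $\bar x_t$ onto $[-\sigma^2,\sigma^2]^2$, divide by $w$, and round each coordinate down to obtain $V_t$. We call the entropy $H(V|\pi)$ of $V_t$, at a uniform time $t$, the *smoothed MOE* objective. It depends on the sensor only through $\sigma$.

**Theorem 5.1 (Smoothed MOE).** *In every gridworld and for every policy,*
$$-C\le H(S|\pi)-H(V|\pi)\le\tfrac43\log\sigma+C.$$
*Consequently, a maximizer of $H(V|\pi)$ over any policy class loses at most $\frac43\log\sigma+C$ against that class. Moreover, $\mathcal L(\sigma,N,T)\le\frac43\log\sigma+C$ for all $N\ge\sigma^C$ and all $T$.*

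*Proof.* Let $U_t=\lfloor s_t/w\rfloor$, coordinatewise. By (8) with $k=2$, we have $\mathbb E\|V_t-U_t\|^2\le C$. Then (2) gives
$$|H(V|\pi)-H(U|\pi)|\le H(V-U|\pi)\le C.$$
Each value of $U$ corresponds to $w^2$ states, so $0\le H(S|\pi)-H(U|\pi)\le2\log w$. This proves the displayed bounds.

The variable $V$ takes at most $\sigma^5$ values. Drawing one sample from each of $n$ episodes gives an empirical distribution with expected $L^1$ error at most $\sqrt{\sigma^5/n}$. By Markov's inequality and (3), $\sigma^C$ episodes estimate $H(V|\pi)$ within one nat, except with probability $\sigma^{-2}$.

The learner returns the candidate with the largest estimate. Some estimate fails with probability at most $1/\sigma$, and in that case the loss is at most $5K$. ∎

Applying the same argument to each trajectory, and then Jensen's inequality to (2), gives the same two-sided bound for the expected empirical entropies of single trajectories. Smoothed MOE can therefore be used in the policy gradient algorithm of Zamboni et al. (2024a), by computing the entropy feedback from $V_t$ in place of $x_t$.

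With more episodes, we can resolve finer scales by estimating how the state is distributed around the moving average.

**Theorem 5.2 (Trading Episodes for Resolution).** *For every integer $1\le\ell\le\sigma^{2/3}$, there is an objective $J_\ell$ with*
$$H(S|\pi)\le J_\ell(\pi)\le H(S|\pi)+2\log\ell+C,\qquad J_1(\pi)=H(S|\pi).$$
*Given the sensor, $J_\ell(\pi)$ can be estimated within $1/\sigma$, except with probability $\sigma^{-2}$, from*
$$\exp\!\big(C(\sigma\ell^{-3/2}+\log\sigma)\log\sigma\big)$$
*episodes of $\pi$.*

*Proof.* **The objective.** Let $r=\lceil2\sigma^2\rceil+1$ and $M=\ell r\le\sigma^3$. Reduction modulo $M$ is injective on $\mathcal B$, so we view the state distribution $p$ as a distribution on $\mathbb Z_M^2$. The Fejér kernel
$$\kappa(z)=\frac1{Mr}\Big|\sum_{j=0}^{r-1}e^{2\pi ijz/M}\Big|^2$$
is a probability distribution on $\mathbb Z_M$, and it is a point mass when $\ell=1$.

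For $0<|z|\le M/2$, we have $\kappa(z)\le\ell/(4z^2)$. Under $\kappa$, the variable $\lfloor|z|/\ell\rfloor$ thus takes each value $y\ge1$ with probability at most $1/(2y^2)$, so its entropy is at most $C$. It follows that $H(\kappa)\le\log(2\ell)+C$.

Define $J_\ell(\pi)=H(p*(\kappa\otimes\kappa))$. It lies between $H(p)$ and $H(p)+2H(\kappa)$, as required.

**Reduction to Fourier coefficients.** The convolution depends only on the coefficients
$$\hat p(\omega)=\mathbb E\,e^{i\langle\omega,s_t\rangle},\qquad\omega\in\tfrac{2\pi}M\mathbb Z^2,\quad\|\omega\|_\infty\le2\pi/\ell,$$
where $t$ is uniform on $[T]$. At most $M^2$ of them are needed, and each has $\|\omega\|\le9/\ell$.

It suffices to estimate each one within $\delta=\sigma^{-8}$. Fourier inversion then recovers the convolution within $M^2\delta$ in $L^1$. Passing to a nearest probability vector at most doubles this error, and (3) gives an entropy error of at most $1/\sigma$.

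**Estimating a coefficient.** For a large constant $C_1$, set
$$k=\lceil C_1(\sigma\ell^{-3/2}+\log\sigma)\rceil,\qquad w=\lceil\sigma^{2/3}k^{1/3}\rceil,\qquad\varepsilon=\frac1{18\sigma}.$$
Consider
$$g(\lambda)=\mathbb E\exp\big(i\langle\omega,(1-\lambda)\bar x_t+\lambda s_t\rangle\big),$$
so that $g(1)=\hat p(\omega)$. Let $\varphi$ be the characteristic function of the sensor. For $0\le\lambda\le\varepsilon$, we have $|\varphi(\lambda\omega)|\ge1-2\sigma^2\lambda^2\|\omega\|^2\ge1/2$.

Under every policy, $\xi_t$ is independent of $(\bar x_t,s_t)$, because $\bar x_t$ uses only earlier observations. Hence, for these $\lambda$,
$$\frac{\exp\big(i\langle\omega,(1-\lambda)\bar x_t+\lambda x_t\rangle\big)}{\varphi(\lambda\omega)}$$
is an unbiased estimate of $g(\lambda)$ with modulus at most $2$.

We extrapolate to $\lambda=1$ by Lagrange interpolation at the nodes $j\varepsilon/k$, $j\in[k]$. By (8) and the choice of $w$, we have $|g^{(k)}|\le(Cw/\ell)^k$ everywhere. The remainder formula, applied to the real and imaginary parts, bounds the extrapolation error by
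$$\frac{2(Cw/\ell)^k}{k!}\le2\Big(\frac{C(\sigma/k)^{2/3}}\ell\Big)^k\le2e^{-k}\le\frac\delta2,$$
provided $C_1$ is large enough. The absolute values of the interpolation weights sum to at most
$$\sum_{j=1}^k\frac{(k/\varepsilon)^{k-1}}{(j-1)!\,(k-j)!}\le(2e/\varepsilon)^k.$$
It is therefore enough to estimate $g$ at each node within $\frac\delta2(2e/\varepsilon)^{-k}$. By Chebyshev's inequality and a union bound over nodes and frequencies, $\sigma^{Ck}$ episodes suffice. ∎

**Corollary 5.3 (Minimax Loss).** *For all $N\ge\sigma^C$,*
$$\Big|\sup_T\mathcal L(\sigma,N,T)-\tfrac43\log_+\frac\sigma{\log N}\Big|\le C\log\log\sigma.$$
*If also $T\ge\sigma^2$ and $NT\le\exp(\sigma^{o(1)})$, then $\mathcal L(\sigma,N,T)=(\frac43+o(1))\log\sigma$. To guarantee a loss of at most one nat at every horizon, $\exp(\sigma/(C\log^3\sigma))$ episodes are necessary and $\exp(C\sigma\log\sigma)$ are sufficient.*

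*Proof.* All the lower bounds follow from Theorem 4.1, since $\mathcal L$ is nonnegative and nonincreasing in $N$.

For the first upper bound, fix a large constant $C_2$. If $\log N\le C_2\log^2\sigma$, Theorem 5.1 suffices. Otherwise, apply Theorem 5.2 to every candidate with
$$\ell=\big\lceil(C_2\sigma\log\sigma/\log N)^{2/3}\big\rceil,$$
and return the candidate with the largest estimate. This uses at most $N$ episodes and loses at most $2\log\ell+C$.

The other two upper bounds follow from Theorem 5.1 and from Theorem 5.2 with $\ell=1$, respectively. ∎

## 6 Related Work

**State Entropy Maximization.** The closest work is Zamboni et al. (2024a), from which we take the objectives and the idea of a blurred gridworld. Zamboni et al. (2024b) study methods that use a simulator or a belief oracle. *Probing in the Dark* (2026) maximizes the entropy of a learned information state, so using histories in the objective is not new. These works analyze particular methods. Theorem 4.1 covers every method that learns from interaction and the sensor alone, and we know of no earlier minimax characterization of this loss.

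**POMDPs.** Learning can require exponentially many episodes in general (Krishnamurthy et al., 2016), and it becomes sample efficient when the observation matrix is well conditioned (Liu et al., 2022). A wide Gaussian blur is exponentially ill conditioned. Our hard instances involve a single choice among $\lceil\log\sigma\rceil$ options, so their difficulty lies entirely in evaluating the hidden objective.

**Deconvolution and Hidden Markov Models.** The resolution $\sigma/\sqrt{\log N}$ for independent samples goes back to Carroll & Hall (1988) and Fan (1991). For dependent samples, Gassiat et al. (2020) prove identifiability and consistency even with unknown noise. Abraham et al. (2021) and Kaddouri & Ndaoud (2026) obtain sharp results for two hidden states. Goldfeld et al. (2020) consider the reverse of our estimation problem, namely the entropy after noise given clean samples.

**Proof Techniques.** The window $\sigma^{2/3}$ comes from the classical bias–variance balance for Lipschitz signals (Stone, 1980). Moment matching is a standard source of lower bounds (e.g., Wu & Yang, 2016), and Ghosal & van der Vaart (2001) use Carathéodory's theorem to sparsify Gaussian mixtures. The Fourier-weighted transition operators in Lemma 4.2 follow Nagaev (1957). Theorem 5.2 combines extrapolation of characteristic functions (Meister, 2007) with localization in the spirit of Han et al. (2018). The new ingredients are the maze and the reduction from its full observation sequence to noisy increments.

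## 7 Conclusions

In noisy planar gridworlds, a quantized moving average removes one third of the worst-case loss of observation entropy. No learner with a polynomial budget and horizon can remove a larger fraction. At the worst horizon, we determined the whole trade-off between episodes and loss up to $O(\log\log\sigma)$.

The results are asymptotic in $\sigma$, and the constants are large. The upper bounds concern evaluating and selecting policies, and do not give an efficient search over all policies. The lower bound uses cell-dependent drifts and Euclidean Gaussian noise, whereas the experiments of Zamboni et al. (2024a) use a uniform slip probability and noise defined through the Manhattan distance.

One gap remains at long horizons, where the coefficient of $\log\log N$ is $2$ in our lower bound and $4/3$ in our upper bound. It affects the leading term only for budgets of order $\exp(\sigma^{\Omega(1)})$.

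## A Missing Proofs

*Proof of Proposition 3.1.* Since $\xi_t$ is independent of $s_t$,
$$H(S|\pi)\le H(X|\pi)\le H(S|\pi)+H(\xi_t).$$
By (2), $H(\xi_t)\le2\log\sigma+C$. This proves the upper bound.

For the converse, let $r=\lfloor\sigma\rfloor$. Actions matter only at the origin.

- After action 1, the agent moves right to $(2i,0)$, up to $(2i,j)$, and into the absorbing room $(2i+1,j)$, with $(i,j)$ uniform on $[r]^2$.
- After action 2, it moves left to $(-jr,0)$ and into the absorbing room $(-jr,-1)$, with $j$ uniform on $[K]$.

The routes form a directed tree, so conditional branching probabilities realize these laws by Markov transitions. Let $p_a$ and $q_a$ be the state and observation distributions under action $a$. Every policy induces $\lambda p_1+(1-\lambda)p_2$ for some $\lambda\in[0,1]$.

Since $T\ge\sigma^2$, the agent spends at most a fraction $1/K$ of the episode outside rooms. Each room has mass at most $r^{-2}$ under $p_1$. Together with (1) and (2), this gives
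$$H(p_1)\ge2\log\sigma-C,\qquad H(p_2)\le\log K+C,\qquad H(q_1)\le2\log\sigma+C.$$

The Gaussian sensor satisfies $\Pr(\xi_t=z)\le C\sigma^{-2}e^{-\|z\|^2/(4\sigma^2)}$. Under $p_2$, the rooms lie on a line at spacing $r$ and each has mass at most $1/K$. All other cells together have mass at most $1/K$. Hence $\max_xq_2(x)\le C/(K\sigma^2)$, and
$$H(q_2)-H(q_1)\ge\log K-C.$$

A maximizer of MOE has observation entropy at least $H(q_2)$. By (1), its weight $\lambda$ is either zero or satisfies
$$\lambda\big(H(q_2)-H(q_1)\big)\le H(\lambda,1-\lambda)\le\lambda\log(e/\lambda).$$
Thus $\lambda\le C/K$. By (1) again, its state entropy is at most
$$\log2+\lambda\log|\mathcal B|+H(p_2)\le\log K+C.$$
Comparing with $H(p_1)$ proves the claim. ∎
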